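# Mano without the Angle Condition: Convergence of Rotating Manifold Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mano optimizer of Gu and Xie (2026) takes normalized tangent steps on an Oblique manifold that alternates between columns and rows. Its convergence theorem omits the momentum, the rotation and the weight decay. It also assumes that the gradient stays at a positive angle from every column of the weights. We analyze the complete algorithm and show that rotation can replace this assumption.

For almost every linear tilt of any smooth objective, the published algorithm drives the whole gradient, apart from its single radial component, to zero. The rate is $T^{-1/2}$ with exact gradients and $T^{-(p-1)/(3p-2)}$ when the noise has a bounded $p$-th moment. Cycling through three fixed bases on each side extends this to every smooth objective, with a constant independent of the dimension. Drawing these bases in random order and giving the weight decay a sign controls the full gradient. For bounded variance, the resulting complexity is the optimal $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$.

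## 1 Introduction

The cost of training large language models has motivated optimizers that exploit the matrix shape of the weights. Mano (Gu and Xie, 2026) is among the cheapest. It makes each column of the momentum orthogonal to the corresponding column of the weights and normalizes the result. At the next step it does the same with rows.

The projection discards information, which is the main obstacle to a convergence proof. Theorem 1 of Gu and Xie assumes that, at every iterate, the angle $\phi_t^{(j)}$ between the $j$-th columns of the gradient and the weights satisfies
$$\sin\phi_t^{(j)}\ge\gamma_0>0. \tag{1}$$
It treats a static manifold without momentum or weight decay. For exact gradients, $m\times m$ weights and the best step size, its proof bounds the smallest gradient norm by $\gamma_0^{-1}\sqrt{2mL\Delta/T}$. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. Condition (1) fails at any stationary point on the Oblique manifold where the Euclidean gradient is nonzero. The stochastic version of the theorem is also false as stated (Section 5).

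We ask how much of the gradient can be hidden from *all* the projections in one period of the rotation. The answer leads to three contributions.

- **The published algorithm.** We prove convergence with momentum, rotation, weight decay and heavy-tailed noise. For almost every tilt of the objective, no angle condition is needed for stationarity on the Frobenius sphere. For scale-invariant losses this is ordinary stationarity (Theorems 2 and 3).
- **Every smooth objective.** A rotation schedule has a uniformly positive angle exactly when its row bases or its column bases have the complement property from phase retrieval. Two bases per side give a positive angle, and three give an absolute constant (Theorem 1).
- **The full gradient.** With these bases and a signed weight decay, both $1/\gamma_0$ and the dimension disappear from the bound (Theorem 4). Counterexamples show that the original bases and a prescribed weight decay cannot give these unconditional guarantees.

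## 2 Related Works

We first discuss guarantees for normalized matrix optimizers and then the origins of our geometric tools.

### 2.1 Optimizers for LLM Pretraining

The closest analysis is that of Nora (Yuan et al., 2026), which uses Mano's row step at every iteration and builds on RMNP (Deng et al., 2026). It bounds the row-projected gradient. An et al. (2026) and Hübler et al. (2026) prove $T^{-1/4}$ rates for methods that retract onto one fixed manifold. NormPre (Gong et al., 2026) alternates between rows and columns with a relaxed projection. RODE (Xu et al., 2026) separates radial and tangential motion, and its analysis assumes an alignment condition. Appendix A gives a quantitative comparison.

Our treatment of momentum is the standard one of Cutkosky and Mehta (2020); see Liu and Zhou (2025) for heavy tails. The new part is the geometry of several exact tangent projections used together.

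### 2.2 Frames and Generic Objectives

The complement property characterizes injectivity in real phase retrieval (Balan et al., 2006). Bandeira et al. (2014) introduced a quantitative version and verified it for Gaussian frames of redundancy above two. Our overlap constant is an $L^1$ form of the disjointness criterion of Freeman et al. (2024). We estimate it by a net argument in the style of Bandeira et al. and of Kashin's theorem (1977). Randomized Hadamard transforms come from Ailon and Chazelle (2009). Genericity under linear tilts goes back to Spingarn and Rockafellar (1979).

## 3 Preliminaries

This section writes Mano in an arbitrary orthonormal basis.

**Notations.** Weights lie in $\mathbb R^{m\times n}$ with $m,n\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. At $\theta\ne0$, put
$$G^\perp=G-\langle G,\theta\rangle\,\theta/\|\theta\|^2 .$$

A *column frame* is an orthonormal basis $(q_j)$ of $\mathbb R^n$. It cuts a matrix $X$ into $N=n$ slices $X^{(j)}=Xq_j$. A *row frame* is an orthonormal basis of $\mathbb R^m$, with $N=m$ slices $X^{(j)}=X^\top q_j$. In both cases $\langle X,Y\rangle=\sum_j\langle X^{(j)},Y^{(j)}\rangle$.

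Given a frame $Q$, let $v^{(j)}$ be the component of $M^{(j)}$ orthogonal to $\theta^{(j)}$. Let $U_Q(\theta;M)$ be the matrix with slices $N^{-1/2}v^{(j)}/\|v^{(j)}\|$. If $v^{(j)}=0$, the quotient means a measurably chosen unit vector orthogonal to $\theta^{(j)}$. Starting from $\theta_0\neq0$ and $M_{-1}=0$, the update is
$$M_t=\mu M_{t-1}+g_t,\qquad U_t=U_{Q_t}(\theta_t;M_t),\qquad \theta_{t+1}=(1-w)\theta_t-aU_t. \tag{2}$$
Take $a=0.2\,\eta\sqrt{mn}$ and $w=\eta\lambda$, and alternate the two coordinate frames. Then (2) is Algorithm 1 of Gu and Xie with learning rate $\eta$ and weight decay $\lambda$.

Since $\|U_t\|=1$ and $\langle U_t,\theta_t\rangle=0$,
$$\|\theta_{t+1}\|^2=(1-w)^2\|\theta_t\|^2+a^2. \tag{3}$$
This recursion is familiar from work on rotational equilibrium (Kosson et al., 2024). It does not involve the objective. With prescribed $a$ and $w$, Mano can therefore only be expected to control $\nabla f(\theta_t)^\perp$.

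We write $G_t=\nabla f(\theta_t)$ and $\beta=1-\mu\in(0,1]$. Throughout, for some $p\in(1,2]$,
$$g_t=G_t+\xi_t,\qquad \mathbb E[\xi_t\mid\text{past}]=0,\qquad \mathbb E\|\xi_t\|^p\le\sigma^p .$$

## 4 Methodology

We define an angle for a whole period, determine when it is bounded below, and derive the convergence guarantees. All proofs for this section are in Appendix B.

### 4.1 The Rotational Angle

A *schedule* is a list $\mathcal R$ of $K$ row frames and a list $\mathcal C$ of $K$ column frames, with repetitions allowed. Unless stated otherwise, the frames are visited cyclically with period $2K$. The *published schedule* consists of the two coordinate frames.

For a frame $Q$, define
$$\Gamma_Q(\theta;G)=\frac1{\sqrt N}\sum_j\operatorname{dist}\big(G^{(j)},\mathbb R\theta^{(j)}\big),\qquad
\psi_Q(X,Y)=\frac1{\sqrt N}\sum_j\min_{e_1^2+e_2^2=1}\big\|e_1X^{(j)}+e_2Y^{(j)}\big\| .$$
The first is the descent available in the frame $Q$. The second is a symmetric substitute that remains Lipschitz when slices of the weights vanish.

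Let $\psi$ be the average of $\psi_Q$ over the $2K$ frames. The *rotational angle* and its worst case are
$$\gamma(\theta,G)=\psi\Big(\frac\theta{\|\theta\|},\frac{G^\perp}{\|G^\perp\|}\Big),\qquad
\gamma_*=\min_{\|X\|=\|Y\|=1,\ \langle X,Y\rangle=0}\psi(X,Y).$$
We set $\gamma(\theta,G)=1$ if $G^\perp=0$. Always $\gamma_*\le\gamma(\theta,G)\le1$.

### 4.2 Manifold Selection and Design

Let $\mathcal F$ be a list of frames of $\mathbb R^k$. Draw one of its basis vectors $q$ uniformly and put $x=\sqrt k\,q$. The *overlap* of the list is
$$\kappa(\mathcal F)=\min_{\|u\|=\|u'\|=1}\mathbb E\min\{|\langle x,u\rangle|,|\langle x,u'\rangle|\}\in[0,1].$$
It is positive exactly when the basis vectors are not contained in a union of two hyperplanes. This is the complement property.

**Theorem 1 (A Uniform Angle).**

*(a) Every schedule satisfies*
$$\gamma_*\ge\tfrac18\,\kappa(\mathcal R)\max\{\kappa(\mathcal C),n^{-1/2}\},$$
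*and the same with rows and columns exchanged. Moreover, $\gamma_*>0$ if and only if $\mathcal R$ or $\mathcal C$ has the complement property.*

*(b) Let each list consist of the coordinate frame and $K-1$ independent Haar-distributed frames.*

- *If $K=2$, then $\gamma_*>0$ almost surely.*
- *If $K=3$, then $\gamma_*\ge c_0$ with probability at least $1-2^{-m}-2^{-n}$, where $c_0>0$ is an absolute constant.*
- *Almost surely, $\gamma_*\ge1/90$ for all sufficiently large $K$.*

*(c) Let $k\ge4$ be a power of two and $H$ the normalized Walsh–Hadamard matrix. The list of row bases of $HD_1HD_2$, over all diagonal sign matrices $D_1,D_2$, has overlap at least $1/840$.*

The frames in (b) are drawn once and then work for all objectives.

### 4.3 Theoretical Analysis

**Computational Overhead.** A non-coordinate frame adds three changes of basis to a step. For the frames in (c), these cost $O(mn\log(mn))$ operations.

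**Convergence Analysis.** Put $\rho=\|\theta_0\|$ and $\Omega=\{\theta:\rho/4\le\|\theta\|\le2\rho\}$. Theorems 2 and 3 use the following setting.

> **(S)** The function $f$ is $C^1$ near $\Omega$. On $\Omega$, its gradient is $L$-Lipschitz and has norm at most $B$, and $f(\theta_0)-f\le\Delta$. The horizon $T$ is a multiple of $2K$, and $a^2T\le\rho^2$ and $0\le w\le a^2/\rho^2$.

Finite $B$ and $\Delta$ exist by compactness. The range of $w$ includes zero and the value that keeps $\|\theta_t\|$ constant. Define
$$\mathcal E_0=\frac\Delta{aT}+\frac{3La}\beta+\frac{2\|G_0\|}{\sqrt{\beta T}}+4\sigma\beta^{1-1/p},\qquad
\mathcal E=\mathcal E_0+10Ka\Big(L+\frac B\rho\Big).$$
Choosing $a=\rho\sqrt{\beta/T}$ and $\beta=T^{-p/(3p-2)}$ gives
$$\mathcal E\le13K\Big(\frac\Delta\rho+L\rho+B+\sigma\Big)\,T^{-\frac{p-1}{3p-2}}. \tag{4}$$
If $\sigma=0$, taking $\beta=1$ gives (4) with $T^{-1/2}$.

**Theorem 2 (Convergence with Momentum, Rotation and Weight Decay).** *Under (S), for every schedule,*
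$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_{Q_t}(\theta_t;G_t)\le\mathcal E,\qquad
\frac1T\sum_{t<T}\mathbb E\big[\gamma(\theta_t,G_t)\,\|G_t^\perp\|\big]\le\mathcal E. \tag{5}$$
*In particular, for each shape $m\times n$ there is a fixed schedule of period six such that every objective satisfying (S) has*
$$\frac1T\sum_{t<T}\mathbb E\|G_t^\perp\|\le\mathcal E/c_0 .$$

Suppose (1) holds for the true gradients at the column steps of the published schedule. Then $\Gamma_{Q_t}\ge\gamma_0\|G_t\|/\sqrt n$ at those steps, so (5) gives $\min_t\mathbb E\|G_t\|\le2\sqrt n\,\mathcal E/\gamma_0$. This is a valid form of the original theorem for the complete algorithm.

The published schedule has $\gamma_*=0$. Nevertheless, it needs no angle assumption outside a null set of tilts.

**Theorem 3 (Convergence of the Published Algorithm).** *Let $f$ satisfy (S), let $k=\max\{m,n\}\ge3$, and put $f_A(\theta)=f(\theta)+\langle A,\theta\rangle$. For Lebesgue-almost every $A$ there is $\gamma_A>0$, depending only on $f,A,\rho$, such that the published schedule run on $f_A$ satisfies*
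$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_A(\theta_t)^\perp\|\le\mathcal E/\gamma_A .$$
*Here $\mathcal E$ is computed for $f_A$. For each $\tau>0$ there is $C=C(f,m,n,\rho,\tau)$ with*
$$\operatorname{vol}\{A:\|A\|\le\tau,\ \gamma_A<\delta\}\le C\delta^{k-2}\qquad(0<\delta\le1). \tag{6}$$
*If $f(s\theta)=f(\theta)$ for all $s>0$, the same statements hold for $f_A(\theta)=f(\theta)+\langle A,\theta\rangle/\|\theta\|$. In that case they bound the full gradient.*

The null set does not depend on $T$, the hyperparameters, the noise or the direction of $\theta_0$. For $k\ge4$, (6) makes $1/\gamma_A$ locally integrable. The rate in $T$ therefore also holds on average over a ball of tilts, however small.

By (3), reaching the radial component requires feedback. One sign per step is enough.

**Theorem 4 (Dimension-Free Convergence of the Full Gradient).** *Let $f$ be $L$-smooth on $\mathbb R^{m\times n}$ with $f(\theta_0)-\inf f\le\Delta$. In (2), draw $Q_t$ uniformly from the schedule, independently of the past, and replace $w$ by*
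$$w_t=a\operatorname{sign}\langle M_t,\theta_t\rangle/\|\theta_t\| .$$
*Take $\beta=\min\{1,(L\Delta/(\sigma^2T))^{p/(3p-2)}\}$ and $a=\sqrt{\beta\Delta/(LT)}$. Then for every $T\geq1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|\le\frac{16}{\gamma_*}\max\Big\{\sqrt{\frac{L\Delta}T},\ \sigma^{\frac p{3p-2}}\Big(\frac{L\Delta}T\Big)^{\frac{p-1}{3p-2}}\Big\}.$$
*With the six frames of Theorem 1(b), the prefactor is an absolute constant.*

For $p=2$, the complexity is $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$. In sufficiently high dimension, and for $\epsilon$ below a constant times $\sqrt{L\Delta}$, every randomized first-order method needs this many queries up to a constant (Arjevani et al., 2023).

## 5 Ablation Studies

We remove one ingredient at a time and prove that the corresponding guarantee fails.

**With or without Momentum?** The bias caused by normalization is well known (Cutkosky and Mehta, 2020). It persists under (1).

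Let $m=n=2$, and give column $j$ polar coordinates $(r_j,\varphi_j)$ and unit tangent $\tau_j$. Put $f=\sum_jh(r_j)\sin\varphi_j$, where $h$ is smooth, vanishes near $0$ and equals $1$ on $[1/2,\infty)$. Then $f$ is bounded and has a bounded Hessian. Start both columns at $(1,0)^\top$. With independent fair signs $\zeta_{t,j}$, use the unbiased gradients
$$g_t^{(j)}=(\cos\varphi_j+2\zeta_{t,j})\,\tau_j/r_j .$$
Condition (1) holds with $\gamma_0=1$.

The simplified method of Gu and Xie moves column $j$ by $-\sqrt2\,\eta\,\zeta_{t,j}\tau_j$. Hence $\mathbb E\theta_t=\theta_0$ and $r_j^2=1+2t\eta^2$. For $\eta\le C/\sqrt{T+1}$ and all $t\le T$,
$$\mathbb E\|\nabla f(\theta_t)\|\ge\mathbb E\,\frac{\cos\varphi_1}{r_1}=\frac{\mathbb E(\theta_t)_{11}}{1+2t\eta^2}\ge\frac1{1+2C^2}.$$
This contradicts the stochastic claim of their Theorem 1, whose proof treats the normalized direction as independent of the noise.

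The remaining examples use $f(\theta)=\frac12\|\theta-A\|^2$. Here a tilt only translates $A$, and $\|\nabla f(\theta)^\perp\|=\operatorname{dist}(A,\mathbb R\theta)$.

**Rotating or Static Manifold?** Use only the coordinate column frame, and start with equal column norms. These norms obey the same recursion, so they stay equal. Thus
$$\|G_t^\perp\|^2\ge\min_s\sum_j(\|A^{(j)}\|-s)^2\quad\text{for all }t.$$
The right side is positive for almost every $A$. The static method therefore fails for almost every tilt, while the rotating method succeeds for almost every tilt.

**Are the Coordinate Frames Always Enough?** Take $\theta_0=I_4$ and $A=\operatorname{diag}(1,1,0,0)$. Put independent Gaussian noise of any positive variance on the two diagonal $2\times2$ blocks. Almost surely no $v^{(j)}$ vanishes, so the published schedule keeps the iterates block diagonal. Each block of $U_t$ has squared norm $1/2$ and is orthogonal to the same block of $\theta_t$. The two blocks therefore keep equal norms, and
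$$\|G_t^\perp\|^2\ge\min_s\big[(\sqrt2-s)^2+s^2\big]=1 .$$
So the exceptional set in Theorem 3 can be nonempty.

**Prescribed or Signed Weight Decay?** For any frames and any prescribed sequences $a_t,w_t$, the radius $r_t=\|\theta_t\|$ does not depend on $A$. The gradient norm is $r_t$ when $A=0$ and at least $|2-r_t|$ when $\|A\|=2$. On one of these two objectives, its time average is at least $1$.

## 6 Conclusion

**Limitations.** We treat one weight matrix and a constant learning rate. Our estimate of $c_0$ is numerically very small. The constant $\gamma_A$ depends on the objective, and our proof of (6) gives no polynomial bound in the dimension. The guarantees for every objective change the frames, and Theorem 4 also changes the weight decay. We have not tested these changes in training.

**Summary.** A static Oblique manifold hides one direction per column from the optimizer. Alternating rows and columns generically leaves only the overall scale uncontrolled. Six fixed frames achieve this for every smooth objective with a dimension-free constant, and a signed weight decay recovers the last direction.

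## Appendix A. Relationship to Existing Guarantees

**Nora.** Under Frobenius smoothness and bounded variance, and without weight decay, Yuan et al. obtain complexity $O(m^2L\Delta\sigma^2\epsilon^{-4})$ for the row-projected gradient. This measure omits $m$ directions, and their bound on the full gradient assumes that every row is separately scale invariant. Theorems 2 and 3 omit one direction, so invariance under a single scalar suffices. Theorem 4 needs no invariance and has no dimension factor in the Frobenius norm.

**Retraction Methods.** The bounds of An et al. and Hübler et al. concern the Riemannian gradient of the manifold on which each step is taken. In Theorems 2 and 3, each step is tangent to a manifold of codimension $m$ or $n$, while stationarity is reached in codimension one.

**Normalized SGD.** The rate in Theorem 4 is known for normalized SGD with momentum (Cutkosky and Mehta, 2020; Liu and Zhou, 2025). Theorem 4 shows that, with suitable frames, slice-wise projection and normalization lose only an absolute constant against it.

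## Appendix B. Proofs

### B.1 Geometry of the Rotation

For lines $\ell,\ell'$ through the origin of $\mathbb R^2$, let $d(\ell,\ell')$ be the sine of the angle between them. This is a metric, and $\operatorname{dist}(z,\ell)=\|z\|\,d(\mathbb Rz,\ell)$ for $z\neq0$. Hence
$$\|z\|\,d(\ell,\ell')\le\operatorname{dist}(z,\ell)+\operatorname{dist}(z,\ell'),\qquad
\operatorname{dist}(z,\ell)\le\operatorname{dist}(z,\ell')+\|z\|\,d(\ell,\ell'). \tag{7}$$
In this subsection $X,Y$ are orthonormal in the Frobenius inner product, and $\psi=\psi(X,Y)$. If $\ell$ has unit normal $e$, put $W_\ell=e_1X+e_2Y$. Then $\|W_\ell\|=1$.

**Proof of Theorem 1(a).** To prove the inequality, we may assume $\kappa:=\kappa(\mathcal R)>0$. Draw scaled basis vectors $x$ from $\mathcal R$ and $y$ from $\mathcal C$ independently, so that $\mathbb E\,xx^\top=I_m$ and $\mathbb E\,yy^\top=I_n$. Put $z=(x^\top Xy,\ x^\top Yy)$. Then
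$$\mathbb E_y\operatorname{dist}(z,\ell)^2=\|W_\ell^\top x\|^2,\qquad \mathbb E_x\operatorname{dist}(z,\ell)^2=\|W_\ell y\|^2 .$$
Let $\ell_x$ minimize the first expression and $\ell'_y$ the second. By the definition of $\psi$,
$$\mathbb E\|W_{\ell_x}^\top x\|+\mathbb E\|W_{\ell'_y}y\|=2\psi .$$
Cauchy–Schwarz and (7) give $\mathbb E[\|z\|\,d(\ell_x,\ell'_y)]\le2\psi$.

We next show that the lines $\ell'_y$ are close to a single line. Write the longer of $Xy$ and $Yy$ as $\nu_yu_y$, with $\nu_y\ge0$ and $\|u_y\|=1$. Then $\|z\|\ge\nu_y|\langle x,u_y\rangle|$ and $\mathbb E_x\|z\|^2\le2\nu_y^2$. Define
$$b_y=\mathbb E_x\big[|\langle x,u_y\rangle|\,d(\ell_x,\ell'_y)\big],\qquad\text{so that}\qquad \mathbb E[\nu_yb_y]\le2\psi .$$
For any $y,\bar y$, the triangle inequality for $d$ gives
$$b_y+b_{\bar y}\ge\mathbb E_x\min\{|\langle x,u_y\rangle|,|\langle x,u_{\bar y}\rangle|\}\;d(\ell'_y,\ell'_{\bar y})\ge\kappa\,d(\ell'_y,\ell'_{\bar y}).$$
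Choose $\bar y$ minimizing $b_{\bar y}$ and put $\ell=\ell'_{\bar y}$. Then $d(\ell'_y,\ell)\le2b_y/\kappa$ for all $y$. Take the $L^2$ norm over $x$ in the second inequality of (7), and then average over $y$:
$$\mathbb E\|W_\ell y\|\le\mathbb E\|W_{\ell'_y}y\|+\sqrt2\,\mathbb E[\nu_y\,d(\ell'_y,\ell)]\le2\psi+\frac{4\sqrt2\,\psi}\kappa\le\frac{8\psi}\kappa .$$

Put $\kappa'=\max\{\kappa(\mathcal C),n^{-1/2}\}$. Every unit vector $u$ has $\mathbb E|\langle y,u\rangle|\ge\kappa'$, by the definition of overlap and because the $\ell_1$ norm dominates the $\ell_2$ norm. Let $w_i$ be the rows of $W_\ell$. Jensen's inequality gives
$$\mathbb E\|W_\ell y\|\ge\Big(\sum_i(\mathbb E|\langle w_i,y\rangle|)^2\Big)^{1/2}\ge\kappa' .$$
Thus $\psi\ge\kappa\kappa'/8$. Transposition gives the other bound.

Conversely, suppose both overlaps vanish. There are unit vectors $u,u'$ with $\langle q,u\rangle\langle q,u'\rangle=0$ for every basis vector $q$ of $\mathcal R$. Summing over one frame shows $u\perp u'$. Choose $v,v'$ likewise for $\mathcal C$. The matrices $X,Y=(uv^\top\pm u'v'^\top)/\sqrt2$ are orthonormal, and $Y^{(j)}=\pm X^{(j)}$ for every slice of every frame. So $\gamma_*=0$. ∎

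**Proof of Theorem 1(b).** By (a), it suffices to bound the overlap of one list in $\mathbb R^k$.

*Two frames.* Each minor of an orthogonal matrix is real analytic on each component of $O(k)$, and is nonzero at some signed permutation matrix in that component. So almost surely no minor of a Haar matrix vanishes. Then any $k$ of the $2k$ basis vectors are independent, and two hyperplanes contain at most $2k-2$ of them.

*Three frames.* A common rotation preserves the overlap, so we may take all three frames to be Haar. Let $\zeta$ be standard Gaussian in $\mathbb R^k$. The direction $\omega=\zeta/\|\zeta\|$ is independent of $\|\zeta\|$, and $\Pr(\|\zeta\|^2\le2k)\ge1/2$. For a set $S$ of coordinates,
$$\tfrac12\Pr(\|\omega_S\|\le\delta)\le\Pr(\|\zeta_S\|^2\le2k\delta^2)\le e^k\,\mathbb E\,e^{-\|\zeta_S\|^2/(2\delta^2)}\le e^k\delta^{|S|}.$$
Stack the frames into a $3k\times k$ matrix $\Phi$, whose operator norm is $\sqrt3$. For a fixed unit vector $u$ and $S\subset\{1,\dots,3k\}$, independence gives $\Pr(\|(\Phi u)_S\|\le\delta)\le8e^{3k}\delta^{|S|}$.

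Define $\varepsilon$ by $72e^3(3\varepsilon)^{1/4}=1/16$. Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^k$ points. If $\|(\Phi u)_S\|\le\varepsilon$ for some unit $u$ and some $S$ with $|S|\ge5k/4$, then some net point satisfies the same bound with $3\varepsilon$. This has probability at most
$$8^k(3/\varepsilon)^k\cdot8e^{3k}(3\varepsilon)^{5k/4}=8\cdot16^{-k}\le2^{-k}.$$
Outside this event, each unit $u$ has fewer than $5k/4$ basis vectors $q$ with $|\langle q,u\rangle|\le\varepsilon/\sqrt{3k}$. For any unit $u,u'$, at least $k/2$ of the $3k$ vectors exceed this threshold for both. Hence the overlap is at least $\varepsilon/(6\sqrt3)$.

*Many frames.* The expectation defining the overlap is uniformly Lipschitz in $(u,u')$. By the law of large numbers, it converges uniformly and almost surely to its value for $x=\sqrt k\,\omega$. Since $\mathbb E\|\zeta\|\le\sqrt k$, this value is at least
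$$\mathbb E\min\{|\langle\zeta,u\rangle|,|\langle\zeta,u'\rangle|\}\ge\int_0^\infty\big(1-2s\sqrt{2/\pi}\big)_+\,ds=\sqrt{\pi/32}>0.3 .$$
Finally, $0.3^2/8>1/90$. ∎

**Proof of Theorem 1(c).** A scaled basis vector has the law of $x=D_2H\zeta$, where $\zeta$ has independent fair signs. Its law is invariant under coordinate sign changes, with $\mathbb Ex_i^4=3-2/k$ and $\mathbb Ex_i^2x_j^2=1-2/k$ for $i\ne j$. For unit $u,u'$ it follows that
$$\mathbb E\langle x,u\rangle^2\langle x,u'\rangle^2=\Big(1-\frac2k\Big)\big(1+2\langle u,u'\rangle^2\big)+\frac4k\sum_iu_i^2u_i'^2\ge\frac12 .$$
Given $D_2$, the variable $\langle x,u\rangle$ is a Rademacher sum of variance one. Its eighth moment is at most the Gaussian value $105$. Let $s_-$ and $s_+$ be the smaller and the larger of $|\langle x,u\rangle|$ and $|\langle x,u'\rangle|$. Then
$$\tfrac14\le(\mathbb E\,s_-^2s_+^2)^2\le\mathbb E\,s_-\cdot\mathbb E\,s_-^3s_+^4\le\mathbb E\,s_-\cdot\mathbb E\,s_+^7\le210\,\mathbb E\,s_- . \qquad ∎$$

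We now turn to the published schedule. A *cut* is a set of entries $(I\times J^c)\cup(I^c\times J)$, where $I$ and $J$ are nonempty proper sets of rows and columns. Every cut has at least $m+n-2$ entries, because $ij\ge i+j-1$ for positive integers.

**Lemma 5.** *For the published schedule and $k=\max\{m,n\}$, some cut $S$ satisfies*
$$\Big(\sum_{(i,j)\in S}(X_{ij}^2+Y_{ij}^2)\Big)^{1/2}\le48k^{3/2}\psi .$$

*Proof.* Put $z_{ij}=(X_{ij},Y_{ij})$. Then $\sum\|z_{ij}\|^2=2$, and $\sum\operatorname{dist}(z_{ij},\ell)^2=\|W_\ell\|^2=1$ for every line $\ell$. Let $\ell_i$ and $\ell'_j$ be least-squares lines through the origin for row $i$ and column $j$. Define
$$\varepsilon=\Big(\sum_{i,j}\operatorname{dist}(z_{ij},\ell_i)^2\Big)^{1/2}+\Big(\sum_{i,j}\operatorname{dist}(z_{ij},\ell'_j)^2\Big)^{1/2}\le2\sqrt k\,\psi. \tag{8}$$
It suffices to find a cut of norm at most $12(m+n)\varepsilon$.

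Form a graph on the $m+n$ rows and columns, joining two when their lines are within distance $1/(2(m+n))$. Lines in one component are within $1/2$ of each other. Call an entry *crossing* if its row and column lie in different components. By (7), the crossing entries have total Euclidean norm at most $2(m+n)\varepsilon$.

Suppose two components each contain both a row and a column. The rows and columns of one of them define a cut made of crossing entries, and we are done.

Otherwise all non-crossing entries belong to one component. Let $\ell$ be one of its lines, or any line if there are no such entries. By (7),
$$1=\Big(\sum\operatorname{dist}(z_{ij},\ell)^2\Big)^{1/2}\le2(m+n)\varepsilon+\varepsilon+\frac{\sqrt2}2 .$$
Since $m+n\ge4$, this forces $12(m+n)\varepsilon\ge\sqrt2$, and any cut works. ∎

**Lemma 6.** *Let $F$ be a Lipschitz map from a compact set $\Lambda\subset\mathbb R^{m\times n}\setminus\{0\}$ to $\mathbb R^{m\times n}$. For the published schedule, $\gamma_A=\inf_{\theta\in\Lambda}\gamma(\theta,F(\theta)+A)$ satisfies (6), with $C$ depending on $F,\Lambda,m,n,\tau$.*

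*Proof.* By transposition, assume $m=k$. The constant $C$ may change from line to line. The set $\{A:\gamma_A<\delta\}$ is a union of open sets, so it is measurable.

Let $\|A\|\le\tau$ and $\gamma_A<\delta$. Choose $\theta\in\Lambda$ with $\gamma(\theta,G)<\delta$, where $G=F(\theta)+A$. Put $X=\theta/\|\theta\|$ and $Y=G^\perp/\|G^\perp\|$. In the notation of Lemma 5, project each $z_{ij}$ onto $\ell'_j$, and then set the entries of its cut $S$ to zero. By (8) and Lemma 5, this moves $(X,Y)$ by at most $C\delta$.

Both $\theta$ and $G$ are combinations of $X,Y$ with bounded coefficients. So $(\theta,G)$ is within $C\delta$ of the set $V_S$ of pairs $(\theta',G')$ with three properties:

- the pair has norm at most $C$;
- both matrices vanish on $S$;
- for every $j$, their $j$-th columns are linearly dependent.

Let column $j$ have $k_j\ge1$ entries outside $S$. In $V_S$, the two $j$-th columns have the form $(s_ju_j,s'_ju_j)$, with bounded scalars $s_j,s'_j$ and a unit vector $u_j\in\mathbb R^{k_j}$. Using spherical coordinates, $V_S$ lies in a Lipschitz image of a cube of dimension
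$$\sum_j(k_j+1)=mn-|S|+n\le mn-(m-2).$$
There are finitely many cuts. So all the pairs $(\theta,G)$ above are covered by $C\delta^{-mn+m-2}$ subsets of $\Lambda\times\mathbb R^{m\times n}$ of diameter $C\delta$. The map $(\theta,G)\mapsto G-F(\theta)=A$ is Lipschitz. It sends each of these subsets into a ball of volume at most $C\delta^{mn}$. Summing the volumes proves (6). ∎

### B.2 Deterministic Setting

The inequalities here hold along every trajectory. Write $\Gamma_t=\Gamma_{Q_t}(\theta_t;G_t)$, and let $E_t=\beta M_t-G_t$ be the momentum error. The first lemma compares frames used at different iterates.

**Lemma 7.** *Let $\theta\ne0$ and $G^\perp\ne0$, and put $X=\theta/\|\theta\|$ and $Y=G^\perp/\|G^\perp\|$. For any frame $Q$ and any $\theta',G'$,*
$$\|G^\perp\|\,\psi_Q(X,Y)\le\Gamma_Q(\theta';G')+\|G'-G\|+\frac{2\|G\|}{\|\theta\|}\|\theta'-\theta\| .$$

*Proof.* Write $G^\perp=G-\alpha\theta$, where $|\alpha|\le\|G\|/\|\theta\|$. Put $X'=\theta'/\|\theta\|$ and $Y'=(G'-\alpha\theta')/\|G^\perp\|$. In the definition of $\psi_Q$, take $e$ proportional to $(-s,1)$ with the best $s$ for each slice. This gives
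$$\psi_Q(X',Y')\le\Gamma_Q(X';Y')=\Gamma_Q(\theta';G')/\|G^\perp\| .$$
By Cauchy–Schwarz, $\psi_Q(X,Y)\le\psi_Q(X',Y')+\|X-X'\|+\|Y-Y'\|$. Multiply by $\|G^\perp\|$ and use $\|G^\perp\|\le\|G\|$. ∎

**Lemma 8.** *In the settings of Theorems 2 and 4, $\|\theta_{t+1}-\theta_t\|\le\sqrt2\,a$ for $t<T$. Under (S), we have $\rho^2/2\le\|\theta_t\|^2\le2\rho^2$ for $t\le T$, and*
$$\frac1T\sum_{t<T}\Gamma_t\le\frac\Delta{aT}+La+\frac2T\sum_{t<T}\|E_t\|+\frac{\sqrt2\,aB}\rho. \tag{9}$$
*In the setting of Theorem 4, with $\hat\theta_t=\theta_t/\|\theta_t\|$,*
$$\frac1T\sum_{t<T}\big(\Gamma_t+|\langle G_t,\hat\theta_t\rangle|\big)\le\frac\Delta{aT}+La+\frac{2\sqrt2}T\sum_{t<T}\|E_t\|. \tag{10}$$

*Proof.* Under (S), $w\le a^2/\rho^2\le1/2$. By (3), $\|\theta_t\|^2\le\rho^2+ta^2\le2\rho^2$. The lower bound follows by induction from $(1-2w)\rho^2/2+a^2\ge\rho^2/2$. The squared step length is $a^2+w^2\|\theta_t\|^2\le2a^2$. Points between $\theta_t$ and $\theta_{t+1}$ have norm at least $(1-w)\|\theta_t\|$ and at most $\sqrt2\rho$, so they lie in $\Omega$.

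The function $\Gamma_{Q_t}(\theta_t;\cdot)$ is a seminorm bounded by $\|\cdot\|$. Its value at $\beta M_t$ is $\langle\beta M_t,U_t\rangle$. Therefore $\langle G_t,U_t\rangle\ge\Gamma_t-2\|E_t\|$, and smoothness gives
$$f(\theta_{t+1})\le f(\theta_t)-a\Gamma_t+2a\|E_t\|+\sqrt2\,a^2B/\rho+La^2 .$$
Summing proves (9).

In Theorem 4, (3) shows that $\theta_t\ne0$. The step is $-aD_t$, where
$$D_t=U_t+\operatorname{sign}\langle M_t,\theta_t\rangle\,\hat\theta_t,\qquad\|D_t\|\le\sqrt2 .$$
The seminorm $\Gamma_{Q_t}(\theta_t;\cdot)+|\langle\cdot,\hat\theta_t\rangle|$ is bounded by $\sqrt2\|\cdot\|$, because $\Gamma_Q(\theta;G)\le\|G^\perp\|$. Its value at $\beta M_t$ is $\langle\beta M_t,D_t\rangle$. Hence
$$\langle G_t,D_t\rangle\ge\Gamma_t+|\langle G_t,\hat\theta_t\rangle|-2\sqrt2\|E_t\| .$$
Smoothness and summation give (10). ∎

### B.3 Stochastic Setting

**Lemma 9.** *In the settings of Theorems 2 and 4,*
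$$\frac\Delta{aT}+La+\frac2T\sum_{t<T}\mathbb E\|E_t\|\le\mathcal E_0 .$$

*Proof.* Unrolling the momentum gives
$$E_t=-\mu^{t+1}G_0+\sum_{s=1}^t\mu^{t-s+1}(G_{s-1}-G_s)+\beta\sum_{s=0}^t\mu^{t-s}\xi_s .$$
The time average of $\mu^{t+1}$ is at most $\min\{1,1/(\beta T)\}\le1/\sqrt{\beta T}$. By Lemma 8, the middle sum has norm at most $\sqrt2La\mu/\beta$.

For real martingale differences $Z_s$ and $1\le p\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum Z_s|^p\le2\sum\mathbb E|Z_s|^p$. The same inequality holds for vectors: apply it to their inner products with an independent standard Gaussian vector and average. So the last term has $p$-th moment at most
$$2\beta^p\sigma^p/(1-\mu^p)\le2\beta^{p-1}\sigma^p,$$
and its expected norm is at most $2\sigma\beta^{1-1/p}$. Add the three bounds and use $1+2\sqrt2\mu/\beta\le3/\beta$. ∎

**Proof of Theorem 2.** By (9) and Lemma 9,
$$\frac1T\sum_{t<T}\mathbb E\Gamma_t\le\mathcal E_0+\sqrt2\,aB/\rho\le\mathcal E .$$
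Divide the time steps into consecutive periods of length $2K$. If $s$ and $t$ lie in the same period, then $\|\theta_s-\theta_t\|\le2\sqrt2Ka$. Apply Lemma 7 with $(\theta,G)=(\theta_t,G_t)$, $(\theta',G')=(\theta_s,G_s)$ and $Q=Q_s$. Averaging over $s$ in the period of $t$ gives
$$\gamma(\theta_t,G_t)\|G_t^\perp\|\le\frac1{2K}\sum_s\Gamma_s+8Ka\Big(L+\frac B\rho\Big).$$
This is trivially true if $G_t^\perp=0$. Averaging over $t$ proves the second bound in (5). The last assertion follows from Theorem 1(b). ∎

**Proof of Theorem 3.** Apply Lemma 6 with $\Lambda=\Omega$ and $F=\nabla f$. This gives (6). Since $k\ge3$, it also gives $\gamma_A>0$ almost everywhere. The iterates stay in $\Omega$, so (5) applied to $f_A$ proves the bound.

In the scale-invariant case, with $\hat\theta=\theta/\|\theta\|$,
$$\nabla f_A(\theta)=\|\theta\|^{-1}\big(\nabla f(\hat\theta)+A\big)^\perp .$$
Hence $\nabla f_A(\theta)^\perp=\nabla f_A(\theta)$ and $\gamma(\theta,\nabla f_A(\theta))=\gamma(\hat\theta,\nabla f(\hat\theta)+A)$. Apply Lemma 6 on the unit sphere, and then (5). ∎

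**Proof of Theorem 4.** The frame $Q_t$ is independent of $\theta_t$. Lemma 7 with $(\theta',G')=(\theta,G)$ therefore gives $\mathbb E[\Gamma_t\mid\theta_t]\ge\gamma_*\|G_t^\perp\|$. Since $\gamma_*\le1$, (10) and Lemma 9 yield
$$\frac{\gamma_*}T\sum_{t<T}\mathbb E\|G_t\|\le\sqrt2\,\mathcal E_0 .$$
Smoothness implies $\|G_0\|^2\le2L\Delta$. With the chosen $a$,
$$\mathcal E_0\le7\sqrt{L\Delta/(\beta T)}+4\sigma\beta^{1-1/p}.$$
If $\beta=1$, then $\sigma\le\sqrt{L\Delta/T}$. If $\beta<1$, then
$$\sqrt{L\Delta/(\beta T)}=\sigma\beta^{1-1/p}=\sigma^{\frac p{3p-2}}(L\Delta/T)^{\frac{p-1}{3p-2}} .$$
In both cases the claim follows from $11\sqrt2<16$. ∎
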